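# Efficient Query Learning between $\mathcal{EL}$ and $\mathcal{ALCQI}$: A Dichotomy under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which description logic concepts can be learned in polynomial time from membership and equivalence queries. We consider every language obtained by adding to $\exists$ and $\sqcap$ some of $\forall$, $\geq$, inverse roles, $\sqcup$, $\top$, $\bot$ and $\neg$. Two of these languages are learnable: $\mathcal{ELI}$ with $\bot$, and the language with $\forall,\exists,\geq,\sqcap,\top,\bot$. Every language in the family that is contained in neither is as hard to learn as Boolean formulas, and so is not efficiently learnable under standard cryptographic assumptions. In particular, inverse roles make counting hard even without disjunction. The same classification holds for PAC learning with membership queries. It also holds under DL-Lite ontologies without role inclusions, where every example, including those built by the learner, must be a finite model of the ontology.

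## 1 Introduction

A domain expert who cannot write down a concept can often tell whether a given situation falls under it, and can point out a situation on which a proposed definition goes wrong. These two abilities are the *membership queries* and *equivalence queries* of exact learning [Angluin, 1988]. We ask for which concept languages they suffice to find the concept efficiently.

**Example 1.1.** Suppose that an admissible thesis committee is described by
$$C := \forall\text{Member}.\text{PhD}\ \sqcap\ {\geq}2\,\text{Member}.\text{Professor}\ \sqcap\ \exists\text{Member}.\text{External}.$$
Every admissible committee has an external professor or at least three members, although $C$ requires neither. So each positive example suggests a requirement that is not there. In larger concepts these alternatives multiply, and exponentially many examples may be needed to dismiss them.

A rejected committee can be more informative. Take one internal professor and one external lecturer, both with a PhD. Adding a person $x$ makes this committee admissible exactly if $x$ satisfies $\text{PhD}\sqcap\text{Professor}$. The expert's verdicts on whole committees now answer questions about a part of $C$.

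Ten Cate, Koudijs and Ozaki [2024] studied the languages $\mathcal L(\mathbf O)$ generated by a set $\mathbf O$ of connectives of $\mathcal{ALCQI}$, where "$-$" stands for inverse roles. Their results on finite characterisations show how little membership queries achieve alone. Unless P = NP, efficient learning stops at $\mathcal L(\exists,-,\sqcap,\top,\bot)$. Under DL-Lite ontologies, each of $\forall$, $\geq$ and $-$ makes learning impossible in any amount of time.

We classify the same languages when the learner also receives counterexamples, or random examples. As usual, running time may depend polynomially on the size of the examples received.

**Theorem 1.1.** *Let $\{\exists,\sqcap\}\subseteq\mathbf O\subseteq\{\forall,\exists,\geq,-,\sqcap,\sqcup,\top,\bot,\neg\}$.*

1. *If $\mathbf O$ is contained in $\{\forall,\exists,\geq,\sqcap,\top,\bot\}$ or in $\{\exists,-,\sqcap,\top,\bot\}$, then $\mathcal L(\mathbf O)$ is exactly learnable in polynomial time with membership and equivalence queries, and efficiently PAC learnable with membership queries. The hypotheses belong to the corresponding maximal language.*
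2. *Otherwise $\mathcal L(\mathbf O)$ is learnable in neither sense, unless Boolean formulas are efficiently PAC learnable with membership queries. This holds over a fixed signature and for arbitrary polynomial-time evaluable hypotheses.*

The exception in item 2 is ruled out if, for instance, RSA is hard to invert. The main cases of that item are $\mathcal L(\exists,\geq,-,\sqcap)$ and $\mathcal L(\forall,\exists,-,\sqcap)$. They have neither disjunction nor negation, yet they can evaluate a Boolean formula in such a way that no example reveals more than one of its values.

With an ontology, the expert should only be shown situations that the ontology permits. This form of learning was suggested by ten Cate, Koudijs and Ozaki [2024]. We show that DL-Lite ontologies do not move the boundary.

**Theorem 1.2.** *Both items of Theorem 1.1 remain true, with the same proviso in item 2, when a DL-Lite ontology without role inclusions is part of the input and all membership queries, counterexamples and random examples must be finite models of it.*

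**Outline.** Section 2 fixes the learning models. Section 3 gives the algorithm for $\mathcal L(\forall,\exists,\geq,\sqcap,\top,\bot)$ and the hardness results. Section 4 adds ontologies, and Section 5 collects consequences and open questions. Proofs are in the appendices.

**Related Work.** Without an ontology, $\mathcal L(\exists,-,\sqcap,\top,\bot)$ is already known to be efficiently learnable from membership queries [ten Cate and Dalmau, 2022]. Funk, Jung and Lutz [2021; 2022] learn $\mathcal{EL}$ and $\mathcal{ELI}$ concepts under ontologies, with ABoxes as examples. We use their DL-Lite algorithm as a subroutine. Frazier and Pitt [1996] learn CLASSIC, which has value restrictions and unqualified number restrictions but no qualified existential restrictions. Without membership queries, $\mathcal{EL}$ is not efficiently and properly PAC learnable unless RP = NP [ten Cate et al., 2024].

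More recently, Funk, Jung and Voellmer [2026] obtained sample-efficient learners for $\mathcal{ALCQI}$ that solve an NP-complete fitting problem. Bezhanishvili et al. [2026] classify simple modal fragments by learnability from membership queries, without a bound on running time.

Several of our techniques have precedents. Modifying a negative example until it is barely negative goes back to the learners for monotone and Horn formulas [Angluin, 1988; Angluin et al., 1992], and measuring progress by the refinement of a partition to Angluin [1987]. Implicit disjunctions are a familiar cause of hardness in reasoning [Baader et al., 2005], and the one we use for $\geq$ comes from the lower bound of ten Cate, Koudijs and Ozaki [2024]. Our reductions are of the kind introduced by Angluin and Kharitonov [1995]. Representing truth values by two fixed trees resembles the hardness proofs for tree isomorphism [Jenner et al., 2003]. Testing free group words by matrices modulo small primes is due to Lipton and Zalcstein [1977].

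## 2 Basic Definitions and Learning Models

**Concept Languages.** A signature $\Sigma$ is a finite set of concept names $A$ and role names $R$. A *role* $S$ is a role name or its inverse, with $(R^-)^-=R$. Concepts are built from concept names using $\top$, $\bot$, $\sqcap$, $\sqcup$, $\neg$, $\exists S.C$, $\forall S.C$ and ${\geq}k\,S.C$ for $k\geq1$, with the standard semantics. The language $\mathcal L(\mathbf O)$ uses only the connectives in $\mathbf O$. The size $|C|$ counts numbers in binary. We write $[\exists S.]^jC$ for $C$ preceded by $j$ copies of $\exists S$. We call $e'$ an *$S$-neighbour* of $e$ in an interpretation $\mathcal I$ if $(e,e')\in S^{\mathcal I}$.

**Ontology Language.** A *basic concept* has the form $A$ or $\exists S.\top$. A *DL-Lite ontology* is a finite set of inclusions $B\sqsubseteq B'$ and $B\sqsubseteq\neg B'$ with $B,B'$ basic. The *type* of an element is the set of basic concepts it satisfies. Whether an interpretation is a model of the ontology depends only on the types that occur in it.

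**Examples.** An *example* is a pair $x=(\mathcal I,d)$ of a finite $\Sigma$-interpretation and an element of it. Its size is $|\mathcal I|:=|\Delta^{\mathcal I}|$, and $x\models C$ means $d\in C^{\mathcal I}$. It is an *example for $\mathcal O$* if $\mathcal I\models\mathcal O$. Model checking takes polynomial time, and concepts that agree on all examples for a DL-Lite ontology are equivalent relative to it [ten Cate, Koudijs and Ozaki, 2024, Section 2].

**Exact Learning.** The learner is given an ontology $\mathcal O$ and a signature $\Sigma$ that contains the symbols of $\mathcal O$ and of a hidden target $C$. A *membership query* is an example $x$ for $\mathcal O$, and the answer says whether $x\models C$. An *equivalence query* is a hypothesis $H$. The answer is an example for $\mathcal O$ on which $H$ and $C$ differ, and if there is none the learner has succeeded.

The learner runs in *polynomial time* if, at every moment, the time spent is polynomial in $|C|$, $|\Sigma|$, $|\mathcal O|$ and the size of the largest counterexample so far. Learning without an ontology is the case $\mathcal O=\emptyset$.

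**PAC Learning.** Here equivalence queries are replaced by labeled examples drawn from an unknown distribution. The learner also receives $\varepsilon$, $\delta$, and bounds on the sizes of the target and the examples. With probability at least $1-\delta$ it must output a hypothesis of error at most $\varepsilon$. It is *efficient* if its running time is polynomial in $1/\varepsilon$, $1/\delta$, the two bounds, $|\Sigma|$ and $|\mathcal O|$. Hypotheses may come from any class that can be evaluated in polynomial time.

**Theorem 2.1 (known results).**

1. *A polynomial-time exact learner with polynomial-time evaluable hypotheses yields an efficient PAC learner with membership queries* [Angluin, 1988].
2. *Boolean formulas are not efficiently PAC learnable with membership queries if inverting RSA, deciding quadratic residuosity or factoring Blum integers is intractable* [Angluin and Kharitonov, 1995].

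A concept language is *formula-hard* if an efficient PAC learner with membership queries for it, without an ontology, yields one for Boolean formulas. This property passes to larger languages.

## 3 Learning without an Ontology

### 3.1 A Learner for $\mathcal L(\forall,\exists,\geq,\sqcap,\top,\bot)$

**Theorem 3.1.** *$\mathcal L(\forall,\exists,\geq,\sqcap,\top,\bot)$ is exactly learnable in polynomial time. For a target $C$, the learner asks $O(|C|^2|\Sigma|)$ equivalence queries, each a concept of this language of size $O(|C||\Sigma|)$.*

A direct recursion on the idea of Example 1.1 meets two obstacles. The filler of a number restriction can only be observed together with the fillers of the value restrictions beside it, and copying these into every branch takes exponential space. Also, a rejected example may test several fillers at once, and separating them later may undo the work done below. We handle both by building the whole hypothesis from one pool of examples.

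The *pool* $\mathcal P$ is the disjoint union of the counterexamples received so far. Its elements are linearly ordered, older ones first. We identify an element $y$ with the example $(\mathcal P,y)$ and write $R(y)$ for the list of its $R$-successors. Lists may have repetitions, and $X+x$ is $X$ with $x$ appended.

Let $p$ be a pool element with an $R$-successor, and let $X$ be a non-empty list of examples. The example $p[R{:}X]$ consists of a separate copy of each entry of $X$, two copies $\mathcal P_1,\mathcal P_2$ of the pool, and a new distinguished element $d$ such that:

- $d$ has the concept names of $p$;
- the $R$-successors of $d$ are the distinguished elements of the entries of $X$;
- for the other role names, the successors of $d$ are those of $p$, taken in $\mathcal P_1$;
- for all role names, the predecessors of $d$ are those of $p$, taken in $\mathcal P_2$.

The last item matters only in Section 4. As there are no inverse roles, $p[R{:}X]$ agrees with $p$ on concept names and on restrictions over other roles. It satisfies $\forall R.D$ iff all entries of $X$ satisfy $D$, and ${\geq}k\,R.D$ iff at least $k$ entries do.

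The *local concepts* are $\bot$, $A$, $\exists R.\top$ and $\forall R.\bot$, for $A,R\in\Sigma$. The following procedure takes a test $f$ on examples and a set $Y$ of pool elements.

> **Procedure** $\mathrm{Fit}(f,Y)$
>
> 1. Let $Y^+:=\{y\in Y\mid f(y)\}$. Let $H$ be the conjunction of the local concepts that hold at all elements of $Y^+$.
> 2. For each role name $R$ such that some $p\in Y^+$ has an $R$-successor, fix such a $p$. Let $Y_R$ be the set of $R$-successors of elements of $Y$, and put
> $$g(X):=f(p[R{:}X]),\qquad f_\forall(x):=g(R(p)+x),\qquad Z:=\{z\in Y_R\mid f_\forall(z)\}.$$
>    - **(a)** If $Z\neq Y_R$, add the conjunct $\forall R.\mathrm{Fit}(f_\forall,Y_R)$ to $H$.
>    - **(b)** For each $y\in Y$ such that $\emptyset\neq R(y)\subseteq Z$ and $g(R(y))$ is false:
>      - Start with $X:=R(y)$. For each $z\in Z$ in order, append the largest number of copies of $z$, at most $|\mathcal P|$, that keeps $g(X)$ false.
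>      - Put $f_X(x):=g(X+x)$ and $E:=\{z\in Z\mid f_X(z)\}$. Let $k$ be one more than the number of entries of $X$ in $E$.
>      - If the pair $(E,k)$ is new for $R$ in this call, add ${\geq}k\,R.\mathrm{Fit}(f_X,Z)$ to $H$.
> 3. Return $H$.

The learner first proposes $\bot$. After each counterexample it extends the pool and proposes $\mathrm{Fit}(f_C,\Delta^{\mathcal P})$, where $f_C$ is the membership oracle.

For the analysis, read $\exists$ as ${\geq}1$ and $\top$ as the empty conjunction. Every concept is then a conjunction of conjuncts $\bot$, $A$, $\forall R.D$ and ${\geq}k\,R.D$. By an *occurrence* we mean an occurrence of such a conjunct anywhere in the target $C$. Let $s\leq|C|$ be their number.

For a set $V$ of restrictions, $\mathrm{ch}(V)$ is the set of top-level occurrences in their fillers $D$. For a set $U$ of occurrences, $U_R$ is $\mathrm{ch}(V)$ for the set $V$ of $\forall R$-restrictions in $U$. We read sets of occurrences as conjunctions.

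A *task* is a triple $(U,B,Y)$ of two sets of occurrences and a set of pool elements that all satisfy $B$. A call $\mathrm{Fit}(f,Y)$ *performs* this task if $f$ tests $U\cup B$. Thus $U$ is the part to be learned, and $B$ is a background that holds throughout $Y$.

Given a task and a role name $R$, let $Z=\{z\in Y_R\mid z\models(U\cup B)_R\}$. We divide the $R$-restrictions in $U$ into *blocks* and give each block a child task.

- The $\forall R$-restrictions, if there are any, form one block. Its child is $(U_R,B_R,Y_R)$.
- Two number restrictions lie in the same block if they have the same number and their fillers hold at the same elements of $Z$. The child of such a block $V$ is $(\mathrm{ch}(V),(U\cup B)_R,Z)$.

The *task tree* of $\mathcal P$ grows in this way from $(U_0,\emptyset,\Delta^{\mathcal P})$, where $U_0$ consists of the top-level occurrences of $C$. Its blocks partition the restrictions occurring in $C$, so it has at most $s+1$ nodes. The learner does not know this tree, but its calls follow it.

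**Lemma 3.2.** *Suppose that a call performs $(U,B,Y)$, and let $X$ be a list completed in step 2(b). The occurrences in $U\cup B$ falsified by $p[R{:}X]$ form a block $V$ of number restrictions. Their number is $k$, the elements of $Z$ satisfying their fillers are those of $E$, and $f_X$ tests $\mathrm{ch}(V)\cup(U\cup B)_R$.*

**Proposition 3.3.** *The calls made during $\mathrm{Fit}(f_C,\Delta^{\mathcal P})$ perform distinct nodes of the task tree. The result has size $O(|C||\Sigma|)$, agrees with $C$ on every pool element, and is computed in time polynomial in $|C|$, $|\Sigma|$ and $|\mathcal P|$.*

It remains to bound the number of rounds. A larger pool can only split blocks, and while no block splits the hypothesis changes monotonically.

**Lemma 3.4.** *The learner receives $O(|C|^2|\Sigma|)$ counterexamples.*

### 3.2 Hardness Results

**Theorem 3.5.** *$\mathcal L(\exists,\geq,-,\sqcap)$, $\mathcal L(\forall,\exists,-,\sqcap)$, $\mathcal L(\exists,\sqcap,\sqcup)$ and $\mathcal L(\exists,\sqcap,\neg)$ are formula-hard, already with two role names and six concept names.*

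The last two cases are easy. Each of the first two languages contains concepts $G,P_0,P_1$ with $\models G\sqsubseteq P_0\sqcup P_1$:

| | $G$ | $P_0$ | $P_1$ |
|---|---|---|---|
| with $\geq$ | $\exists T.(A\sqcap A_0)\sqcap\exists T.(A\sqcap A_1)$ | $\exists T.(A_0\sqcap A_1)$ | ${\geq}2\,T.A$ |
| with $\forall$ | $\forall T.A$ | $\exists T.A$ | $\forall T.A_0$ |

In both rows there is, for $b\in\{0,1\}$, an example $F_b$ satisfying $G\sqcap P_b\sqcap\neg P_{1-b}$. In the first row, let the two witnesses of $G$ coincide or be distinct. In the second, take one $T$-successor with only the label $A$, or no successor.

Consider Boolean variables $x_1,\dots,x_n$ with $n\geq2$, and put
$$\ell_{j,b}:=[\exists T.]^j(M\sqcap P_b),\qquad \mathrm{Guard}:=\mathop{\sqcap}_{j=1}^{n}[\exists T.]^j(M\sqcap G).$$
An element *supports* $a\in\{0,1\}^n$ if it satisfies $\ell_{j,a_j}$ for all $j$. Every element satisfying $\mathrm{Guard}$ supports at least one assignment.

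A formula of size at most $t$ is equivalent to one of depth $O(\log t)$ [Spira, 1971]. After pushing negations inward and padding, we may assume that the formula $\varphi$ is a complete binary tree of a depth $m=O(\log t)$ that depends only on $t$. Its gates are $\wedge$ and $\vee$, and its leaves have the form $x_j=b$.

Let $L$ be the set of all $\ell_{j,b}$, and let $L_j:=L\setminus\{\ell_{j,0},\ell_{j,1}\}$. For non-empty $\Lambda\subseteq L$ and concepts $D,D'$, put
$$\mathrm{Back}(\Lambda):=\mathop{\sqcap}_{\ell\in\Lambda}[\exists R^-.]^{2m+1}\ell,\qquad \langle D,D'\rangle:=\exists R.\big(\exists R.(M_0\sqcap D)\sqcap\exists R.(M_1\sqcap D')\big).$$
At height $i$ we represent true and false by concepts $\mathrm{Hi}_i$ and $\mathrm{Lo}_i$ that depend only on $n$, $m$ and $i$:
$$\begin{aligned}
\mathrm{Hi}_0&:=\exists R.\mathrm{Back}(L), & \mathrm{Lo}_0&:=\mathop{\sqcap}_{j=1}^{n}\exists R.\mathrm{Back}(L_j),\\
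\mathrm{Hi}_{i+1}&:=\langle\mathrm{Hi}_i,\mathrm{Hi}_i\rangle, & \mathrm{Lo}_{i+1}&:=\langle\mathrm{Hi}_i,\mathrm{Lo}_i\rangle\sqcap\langle\mathrm{Lo}_i,\mathrm{Hi}_i\rangle.
\end{aligned}$$
By induction, $\models\mathrm{Hi}_i\sqsubseteq\mathrm{Lo}_i$. For leaves, and for subformulas $\psi,\chi$ of height $i$, define
$$\begin{aligned}
D_{x_j=b}&:=\mathrm{Lo}_0\sqcap\exists R.\mathrm{Back}(L\setminus\{\ell_{j,b}\}),\\
D_{\psi\wedge\chi}&:=\mathrm{Lo}_{i+1}\sqcap\langle D_\psi,D_\chi\rangle,\\
D_{\psi\vee\chi}&:=\mathrm{Lo}_{i+1}\sqcap\langle D_\psi\sqcap D_\chi,\mathrm{Hi}_i\rangle.
\end{aligned}$$
Finally, let $C_\varphi:=\mathrm{Guard}\sqcap D_\varphi$. Each concept of height $i+1$ is assembled from at most seven concepts of height $i$, so $|C_\varphi|$ is polynomial in $n$ and $t$.

The next lemma holds in every interpretation. This is why the learner cannot isolate a subformula, as it isolated a subconcept in Example 1.1.

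**Lemma 3.6.** *Let $d$ support $a$. At $d$, the concept $D_\varphi$ agrees with $\mathrm{Hi}_m$ if $\varphi(a)=1$, and with $\mathrm{Lo}_m$ if $\varphi(a)=0$.*

**Lemma 3.7.** *From $a$ and $m$ one can construct, in time polynomial in $n$ and $2^m$, an example that supports $a$ and satisfies $\mathrm{Guard}\sqcap\mathrm{Lo}_m\sqcap\neg\mathrm{Hi}_m$.*

## 4 Learning with Ontologies

### 4.1 $\mathcal L(\forall,\exists,\geq,\sqcap,\top,\bot)$ Is Learnable under DL-Lite Ontologies

Every element of a query asked by $\mathrm{Fit}$ has the type of some pool element. This gives the following.

**Theorem 4.1.** *Theorem 3.1 holds under DL-Lite ontologies, with the same learner. In particular, the learner need not be told the ontology.*

### 4.2 $\mathcal L(\exists,-,\sqcap,\top,\bot)$ Is Learnable under DL-Lite Ontologies

An *ABox* $\mathcal A$ is a finite set of facts $A(a)$ and $R(a,b)$, where $\top(a)$ is also allowed. We write $\mathcal O,\mathcal A\models D(a)$ if $a$ satisfies $D$ in all models of $\mathcal O$ and $\mathcal A$. We use the following result.

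**Theorem 4.2** ([Funk, Jung and Lutz, 2022, Theorem 6]). *Let $D\in\mathcal L(\exists,-,\sqcap,\top)$ be unknown. Suppose we are given $\Sigma$, a DL-Lite ontology $\mathcal O$, an oracle deciding $\mathcal O,\mathcal A\models D(a)$, and a* seed*, that is, a positive instance $(\mathcal A_0,a_0)$ of the oracle that is consistent with $\mathcal O$. Then a concept of this language equivalent to $D$ relative to $\mathcal O$ can be found in time polynomial in $|D|$, $|\Sigma|$, $|\mathcal O|$ and $|\mathcal A_0|$.*

Such an oracle evaluates $D$ in a universal model that is usually infinite. Folding that model into a finite one creates cycles, and a concept with inverse roles can exploit them. We therefore learn a truncation of the target, for which the oracle can be simulated exactly, and use counterexamples to extend the truncation.

View a target $C$ without $\bot$ as a tree whose edges carry roles and whose nodes carry concept names. An element satisfies $C$ iff there is a *match*, that is, a homomorphism from this tree that sends the root to the element. Let $\mathbb F$ be the free group on the role names, with $R^-$ inverse to $R$. The *label* of a downward path is the product of its roles in $\mathbb F$. The *address* $\rho(c)$ of a node $c$ is the label of the path from the root to $c$.

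A *window* is a finite prefix-closed set $W\ni1$ of reduced words. An *exit* is a word $wS\notin W$ with $w\in W$. A node of $C$ is *inner* if it and all its ancestors have addresses in $W$. The truncation $C_W$ keeps the inner nodes and the edges leaving them, and replaces every subtree rooted at a non-inner child by $\top$. Thus $\models C\sqsubseteq C_W$.

We need finite groups that imitate $\mathbb F$ on the paths of $C$. The matrices $\alpha=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\beta=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group [Sanov, 1947]. Sending the $i$-th role name to $\alpha^i\beta\alpha^{-i}$ therefore embeds $\mathbb F$ in $SL_2(\mathbb Z)$. For a prime $q$, let $[w]$ be the image of $w$ in $\Gamma_q:=SL_2(\mathbb Z/q\mathbb Z)$, a group with fewer than $q^3$ elements. Call $q$ *good* if $[w]\neq1$ for every label $w\neq1$ of a downward path in $C$.

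**Lemma 4.3.** *All but $O(|C|^3|\Sigma|)$ primes are good.*

Fix $W$ and $q$, and let $(\mathcal I,d)$ be a possibly infinite pointed model of $\mathcal O$. The interpretation $\mathcal I\times W$ has domain $\Delta^{\mathcal I}\times W$. The pair $(e,w)$ has the concept names of $e$. There is an $R$-edge from $(e,w)$ to $(e',wR)$ whenever $(e,e')\in R^{\mathcal I}$ and $wR\in W$. Let $\mathcal I_W$ be the connected component of $(d,1)$. For an interpretation $\mathcal J$, define $\mathcal J\times\Gamma_q$ in the same way, with multiplication by $[R]$.

A *gap* is a triple $(e,w,S)$ such that $(e,w)$ is in $\mathcal I_W$, the element $e$ has an $S$-neighbour, and $wS$ is an exit. We say that the gap *lies at* $wS$.

Let $\mathcal J$ be a finite model of $\mathcal O$, and let $Q$ be a non-empty set of its elements that have an $S^-$-neighbour. To *fill* the gap with $(\mathcal J,Q)$, add a fresh copy of $\mathcal J\times\Gamma_q$, called a *pad*, and make $(j,[S])$ an $S$-neighbour of $(e,w)$ for each $j\in Q$.

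Let $\mathcal K$ be a finite model of $\mathcal O$ in which $C$ and all roles satisfiable w.r.t. $\mathcal O$ are non-empty. We use two fillings.

- The *generous* filling takes $\mathcal J=\mathcal K$, and $Q$ consists of all its elements with an $S^-$-neighbour.
- The *faithful* filling, available when $\mathcal I$ is finite, takes $\mathcal J=\mathcal I$, and $Q$ consists of the $S$-neighbours of $e$.

A *completion* of $(\mathcal I,d)$ is obtained by filling every gap of $\mathcal I_W$ in one of these ways. Its distinguished element is $(d,1)$.

**Lemma 4.4.** *Let $(\mathcal I,d)$ be a pointed model of $\mathcal O$ such that $\mathcal I_W$ is finite.*

1. *Every completion is an example for $\mathcal O$.*
2. *The completion with only generous fillings satisfies $C$ iff $d\in C_W^{\mathcal I}$.*
3. *If $\mathcal I$ is finite and $d\notin C^{\mathcal I}$, the completion with only faithful fillings falsifies $C$.*
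4. *Suppose that $q$ is good. If two completions differ only in the gaps at one exit $\pi$, and exactly one of them satisfies $C$, then $\pi$ is the address of a node of $C$.*

Item 2 simulates the oracle for $C_W$. Items 2 to 4 turn a counterexample into a new address.

**Theorem 4.5.** *$\mathcal L(\exists,-,\sqcap,\top,\bot)$ is exactly learnable in polynomial time under DL-Lite ontologies, with hypotheses from the same language.*

## 5 Summary and Discussion

Assuming that Boolean formulas are hard to learn, exactly two languages of the family are maximal among those efficiently learnable with queries. No case is left open, with or without DL-Lite ontologies. The implicit disjunctions created by $\forall$ and $\geq$ do no harm as long as concepts only look forward. Inverse roles let every part of a concept consult the same disjunctions, and this is enough to evaluate a formula.

**Further Consequences.** The first row of the table in Section 3.2 uses counting only in ${\geq}2\,T.A$. Hence $C_\varphi$ translates, in linear size, into a tree-shaped conjunctive query with inequalities between sibling leaves. This class of queries is therefore formula-hard, while it is efficiently learnable without the inequalities.

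Lemmas 3.6 and 3.7 also show that $\models C_\varphi\sqsubseteq\mathrm{Hi}_m$ iff $\varphi$ is valid. So subsumption in $\mathcal L(\exists,\geq,-,\sqcap)$ is coNP-hard, whereas it is in P without inverse roles [ten Cate, Koudijs and Ozaki, 2024].

**Open Questions.** Both learners use the fact that a DL-Lite ontology constrains only types. We do not know what happens under role inclusions or $\mathcal{EL}$ ontologies when examples must be models. We also do not know whether the number of equivalence queries in Theorem 3.1 can be made linear in $|C|$.

## A Proofs of Section 3

Suppose that a call performs $(U,B,Y)$ and processes $R$ with $p\in Y^+$. Since $p\models U\cup B$, giving $p$ an extra $R$-successor can only falsify $\forall R$-restrictions. Hence $f_\forall$ tests $(U\cup B)_R$. In particular, the set $Z$ computed by the call is the set $Z$ of the task, and $R(p)\subseteq Z$.

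**Proof of Lemma 3.2.** For an occurrence $c={\geq}k_c\,R.D_c$ in $U\cup B$, define its *deficit* on a list $X$ by
$$\delta_c:=\max\big(0,\ k_c-\text{number of entries of $X$ satisfying $D_c$}\big).$$
Since $p$ satisfies $c$, we have $\delta_c\leq k_c\leq|\mathcal P|$. If all entries of $X$ lie in $Z$, the occurrences of $U\cup B$ falsified by $p[R{:}X]$ are exactly those with positive deficit.

At the start $X=R(y)$, and some deficit is positive. The deficits of occurrences in $B$ are zero, because $y\models B$. When $z\in Z$ is processed, there are two cases.

1. Some $c$ with $\delta_c>0$ has $z\not\models D_c$. Then $|\mathcal P|$ copies of $z$ are appended. The deficits of occurrences whose filler holds at $z$ become zero, and the others are unchanged.
2. Every $c$ with $\delta_c>0$ has $z\models D_c$. Then $\max_c\delta_c-1$ copies are appended. The maximal deficits become $1$, and the others become zero.

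Deficits never increase, and at least one stays positive. So the final set $V$ of occurrences with positive deficit is a non-empty subset of $U$. An element processed in case 1 satisfies no filler from $V$, and an element processed in case 2 satisfies all of them.

Each filler from $V$ holds at some element of $R(p)\subseteq Z$. Hence case 2 occurs, and the final deficits in $V$ are all $1$. It follows that $f_X$ tests $\mathrm{ch}(V)\cup(U\cup B)_R$, that $E$ is the set of elements processed in case 2, and that $k_c=k$ for all $c\in V$.

Thus $V$ is contained in one block. Occurrences in the same block have equal deficits on every list over $Z$, so $V$ is the whole block. ∎

**Proof of Proposition 3.3.** The initial call performs the root. Suppose that a call performs $(U,B,Y)$. If step 2(a) applies, some element of $Y_R$ falsifies $(U\cup B)_R$. All elements of $Y_R$ satisfy $B_R$, so $U$ contains a $\forall R$-restriction, and the recursive call performs the child of that block. By Lemma 3.2, each recursive call in step 2(b) performs the child of a block, and different pairs $(E,k)$ belong to different blocks. Hence the calls perform distinct nodes, and there are at most $s+1$ of them.

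Each call contributes $O(|\Sigma|)$ local concepts. Each number written in step 2(b) is the number of its own block. This gives the size bound.

Each call itself makes $O(|\Sigma||\mathcal P|^3)$ evaluations of its test, and each evaluation results in one membership query. The lists used have $O(|\mathcal P|^2)$ entries, all but at most one of which are pool elements. So each of the at most $s+1$ levels of recursion adds $O(|\mathcal P|^3)$ elements to a query. This gives the time bound.

We show, from the leaves upward, that the result $H$ of a call performing $(U,B,Y)$ holds at $y\in Y$ iff $y\in Y^+$. By the inductive hypothesis, the filler returned in step 2(a) defines $Z$ within $Y_R$, and the filler returned in step 2(b) defines $E$ within $Z$.

Let $y\in Y^+$. It satisfies the chosen local concepts. It satisfies each conjunct from step 2(a), because $R(y)\subseteq Z$. It also satisfies the occurrences in each block $V$ found in step 2(b), so it has at least $k$ successors in $E$. Hence $y\models H$.

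Now let $y\in Y\setminus Y^+$. If $Y^+=\emptyset$, then $H$ contains $\bot$. Otherwise $y$ falsifies some $c\in U$ other than $\bot$.

- If $c$ is a concept name, it is one of the chosen local concepts.
- Let $c=\forall R.D$. Then $y$ has an $R$-successor. If no element of $Y^+$ has one, $H$ contains $\forall R.\bot$. Otherwise $R$ is processed and $y$ has a successor outside $Z$, so $y$ falsifies the conjunct from step 2(a).
- Let $c$ be a number restriction over $R$. Then $H$ contains $\exists R.\top$ and $R$ is processed. If $R(y)$ is empty or not contained in $Z$, then $y$ falsifies $\exists R.\top$ or the conjunct from step 2(a). Otherwise $y$ is treated in step 2(b). The resulting list extends $R(y)$ and has $k-1$ entries in $E$, so $y$ falsifies the conjunct for $(E,k)$.

In every case $y\not\models H$. ∎

**Proof of Lemma 3.4.** Let $\mathcal P$ and $\mathcal P'$ be consecutive pools. We use primes for objects belonging to $\mathcal P'$.

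*Claim 1: The partition into blocks for $\mathcal P'$ refines the one for $\mathcal P$.*

Say that $(U',B',Y')$ *refines* $(U,B,Y)$ if $U'\subseteq U$, $B'\subseteq B$ and $Y'\supseteq Y$. This holds for the two roots. If it holds for two tasks, then $Y'_R\supseteq Y_R$ and $(U'\cup B')_R\subseteq(U\cup B)_R$, so $Z'\supseteq Z$. Fillers that agree on $Z'$ therefore agree on $Z$, and every block $V'$ of the first task lies in a block $V$ of the second. The same inclusions, together with $B'_R\subseteq B_R$, show that the child of $V'$ refines the child of $V$. The claim follows by induction on depth.

So the partition changes at most $s$ times during the run. Suppose that it is the same for $\mathcal P$ and $\mathcal P'$. The sets $U$ and $B$ are determined by the partition, so the two task trees have the same nodes with the same $U$ and $B$. There are no edges between old and new elements. By induction on depth, $Y=Y'\cap\Delta^{\mathcal P}$ and $Z=Z'\cap\Delta^{\mathcal P}$ at every node. In particular $Y^+$ can only grow, so the set of chosen local concepts can only shrink.

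*Claim 2: In this situation, every node performed for $\mathcal P$ is performed for $\mathcal P'$.*

Suppose that a node is performed in both runs, and that the child of its $R$-block $V$ is performed for $\mathcal P$. Then $R$ is processed in both runs. If $V$ is the block of $\forall R$-restrictions, then $\emptyset\neq Y_R\setminus Z\subseteq Y'_R\setminus Z'$, so its child is performed again.

Otherwise $V$ was obtained from some $y$ in step 2(b), and $y$ is treated again for $\mathcal P'$. Old elements are processed first, in the same order. The two cases in the proof of Lemma 3.2 show that their effect on the deficits depends neither on $p$ nor on the size of the pool. So $V$ is the set of occurrences with positive deficit once the old elements have been processed. The final such set is a subset of $V$ and is a block, hence equals $V$. This proves the claim.

For a fixed partition, the hypothesis is determined, up to the order of conjuncts, by the nodes performed and the local concepts chosen at them. The hypotheses for $\mathcal P$ and $\mathcal P'$ differ on the new counterexample, by Proposition 3.3. So every round that keeps the partition either performs a new node or drops a local concept at some node. There are $O((s+1)|\Sigma|)$ such rounds in succession, and hence $O((s+1)^2|\Sigma|)$ rounds in all. ∎

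**Proof of Theorem 3.1.** By Lemma 3.4 the learner succeeds after $O(|C|^2|\Sigma|)$ rounds. At every moment, $|\mathcal P|$ is at most this number times the size of the largest counterexample so far. Proposition 3.3 gives the remaining bounds. ∎

**Proof of Lemma 3.6.** We prove the following by induction on $i$. Let $\psi$ be a subformula of height $i$, and let $e$ be the end of an $R$-path of length $2(m-i)$ from $d$. Then, at $e$, the concept $D_\psi$ agrees with $\mathrm{Hi}_i$ if $\psi(a)=1$, and with $\mathrm{Lo}_i$ otherwise.

Let $\psi$ be $x_j=b$. Every $R$-successor of $e$ is the end of an $R$-path of length $2m+1$ from $d$, so it satisfies $[\exists R^-.]^{2m+1}\ell_{j,a_j}$.

- If $a_j=b$, then $\mathrm{Back}(L\setminus\{\ell_{j,b}\})$ agrees with $\mathrm{Back}(L)$ at these successors. So $D_\psi$ agrees at $e$ with $\mathrm{Lo}_0\sqcap\mathrm{Hi}_0$, which is equivalent to $\mathrm{Hi}_0$.
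- If $a_j\neq b$, then $L\setminus\{\ell_{j,b}\}=L_j\cup\{\ell_{j,a_j}\}$. So the last conjunct of $D_\psi$ agrees at $e$ with $\exists R.\mathrm{Back}(L_j)$, which is already a conjunct of $\mathrm{Lo}_0$.

For the inductive step, the arguments of $\langle\cdot,\cdot\rangle$ are evaluated two $R$-steps further from $d$. There we may replace $D_\psi$ and $D_\chi$ by $\mathrm{Hi}_i$ or $\mathrm{Lo}_i$, according to their values. Recall that $\mathrm{Hi}_i\sqcap\mathrm{Lo}_i$ is equivalent to $\mathrm{Hi}_i$.

For either gate, if its value is $1$, both arguments become $\mathrm{Hi}_i$. We obtain $\mathrm{Lo}_{i+1}\sqcap\mathrm{Hi}_{i+1}$, which is equivalent to $\mathrm{Hi}_{i+1}$. If its value is $0$, at least one argument becomes $\mathrm{Lo}_i$. The resulting pair is implied by $\mathrm{Lo}_{i+1}$, so we obtain $\mathrm{Lo}_{i+1}$. ∎

**Proof of Lemma 3.7.** Treat each subconcept $\mathrm{Back}(\Lambda)$ of $\mathrm{Lo}_m$ as a mark. Then $\mathrm{Lo}_m$ describes an $R$-tree with labels $M_0,M_1$ and a root $d$. Its leaves have depth $2m+1$, and each is marked with one of the sets $L,L_1,\dots,L_n$.

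To *install* $\ell_{j,b}$ at an element, add a fresh $T$-path of length $j$ from it to the distinguished element of a fresh copy of $F_b$, and label that endpoint with $M$. Install $\ell_{j,a_j}$ at $d$ for all $j$. For each leaf with mark $\Lambda$, add a fresh $R$-path of length $2m+1$ from a new element $o$ to the leaf, and install all members of $\Lambda$ at $o$.

The name $M$ holds only at the endpoints of installed paths. So $d$ and each $o$ satisfy exactly those members of $L$ that were installed there. Hence $d$ supports $a$ and satisfies $\mathrm{Guard}$. Each leaf with mark $\Lambda$ satisfies $\mathrm{Back}(\Lambda)$, so $d$ satisfies $\mathrm{Lo}_m$.

The only elements $2m+1$ backward $R$-steps from a leaf are $d$ and the leaf's own $o$. If the mark is $L_j$, neither satisfies $\ell_{j,1-a_j}$, and the leaf falsifies $\mathrm{Back}(L)$. Thus the root of each subtree created for $\mathrm{Lo}_0$ falsifies $\mathrm{Hi}_0$.

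The root of a subtree created for $\mathrm{Lo}_{i+1}$ has two $R$-successors. For each of them, either its unique $M_0$-successor or its unique $M_1$-successor is the root of a subtree created for $\mathrm{Lo}_i$. By induction that element falsifies $\mathrm{Hi}_i$, so the root falsifies $\mathrm{Hi}_{i+1}$. Hence $d$ falsifies $\mathrm{Hi}_m$. ∎

**Proof of Theorem 3.5.** Consider one of the first two languages, and suppose that it has an efficient PAC learner with membership queries. To learn a formula $\varphi$ of size at most $t$, we run this learner on the target $C_\varphi$. The simulation needs only $n$, $m$ and the oracles for $\varphi$.

Let $x_a$ be the example of Lemma 3.7. By Lemma 3.6, $x_a\models C_\varphi$ iff $\varphi(a)=0$. We turn each random example $(a,\varphi(a))$ into $x_a$ with the opposite label.

To answer a membership query $x$, we check $\mathrm{Guard}$ and answer "no" if it fails. Otherwise we find a supported assignment $a$ by model checking and ask for $\varphi(a)$. We answer with the truth value of $\mathrm{Hi}_m$ at $x$ if $\varphi(a)=1$, and with that of $\mathrm{Lo}_m$ otherwise. This is correct by Lemma 3.6.

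If the learner returns $H$, we return the function that maps $a$ to $1$ iff $H$ rejects $x_a$. Its error equals that of $H$ under the induced distribution. All steps take polynomial time. The symbols used are $R,T,A,A_0,A_1,M,M_0,M_1$.

For $\mathcal L(\exists,\sqcap,\sqcup)$, redefine $\ell_{j,b}:=[\exists T.]^jM_b$. Let $\varphi^*$ be $\varphi$ with $\ell_{j,b}$, $\sqcap$ and $\sqcup$ in place of $x_j=b$, $\wedge$ and $\vee$. Use the target
$$\mathop{\sqcap}_{j}(\ell_{j,0}\sqcup\ell_{j,1})\ \sqcap\ \Big(\varphi^*\sqcup\mathop{\sqcup}_{j}(\ell_{j,0}\sqcap\ell_{j,1})\Big).$$
An example is negative if, for some $j$, it satisfies neither $\ell_{j,0}$ nor $\ell_{j,1}$. Failing that, it is positive if it satisfies both for some $j$. In the remaining case it determines an assignment $a$, and its label is $\varphi(a)$. Each $a$ is determined by the $T$-path with $M_{a_j}$ at distance $j$. So the same simulation applies, without reversing labels.

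Finally, $\neg$ and $\sqcap$ express $\sqcup$ with a linear increase in size. ∎

## B Proofs of Section 4

**Proof of Theorem 4.1.** All counterexamples are models of $\mathcal O$, so $\mathcal P$ is one too. The analysis in Appendix A applies to any sequence of counterexamples. We only have to check that the membership queries are models of $\mathcal O$.

Call an example *$Y$-typed* if each of its elements has the type of a pool element, and its distinguished element has the type of an element of $Y$. Let $p\in Y$ have an $R$-successor, and let $X$ be a non-empty list of $Y_R$-typed examples. Then $p[R{:}X]$ is $Y$-typed, for the following reasons.

- The new element has the type of $p$.
- The distinguished elements of the entries of $X$ gain an $R$-predecessor, and they already had one.
- The neighbours of $p$ in $\mathcal P_1$ and $\mathcal P_2$ gain only edges of a kind they already had.

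Pool elements in $Y$ are $Y$-typed, and $Z\subseteq Y_R$. By induction from the leaves, the test $f$ of a call $\mathrm{Fit}(f,Y)$ is applied only to $Y$-typed examples, whether by the call itself or by its descendants. So every query to $f_C$ contains only types that occur in $\mathcal P$, and is a model of $\mathcal O$. ∎

**Proof of Lemma 4.3.** There are at most $|C|^2$ downward paths. The label of each is mapped to a product of $O(|C||\Sigma|)$ matrices $\alpha^{\pm1},\beta^{\pm1}$, so its entries have absolute value $2^{O(|C||\Sigma|)}$. If the label is not $1$, this product minus the identity matrix has a non-zero entry. That entry has $O(|C||\Sigma|)$ prime divisors, and the label is non-trivial modulo every other prime. ∎

**Proof of Lemma 4.4.**

(1) An element $(j,\gamma)$ of a pad has the type of $j$. Attaching the pad does not change this, since the elements of $Q$ already have an $S^-$-neighbour. An element $(e,w)$ of $\mathcal I_W$ has an $S$-neighbour in the completion iff $e$ has one in $\mathcal I$. That neighbour lies in $\mathcal I_W$ if $wS\in W$, and in a pad otherwise. So $(e,w)$ has the type of $e$. All types in the completion therefore occur in models of $\mathcal O$.

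(2) Let $h$ be a match of $C$ in the completion. If $wS\in W$, all $S$-neighbours of $(e,w)$ have the form $(e',wS)$. By induction, $h$ sends each inner node $c$ to a pair $(e_c,\rho(c))$. If $c$ has an $S$-edge to a non-inner child, then $e_c$ has an $S$-neighbour, by (1). Hence $c\mapsto e_c$ extends to a match of $C_W$ at $d$.

Conversely, let $h$ be a match of $C_W$ at $d$, and fix a match $h_0$ of $C$ in $\mathcal K$. Send each inner node $c$ to $(h(c),\rho(c))$. If $c$ has an $S$-edge to a non-inner child $c'$, then $(h(c),\rho(c),S)$ is a gap, and $h_0(c')$ has an $S^-$-neighbour. Send each node $c''$ of the subtree at $c'$ to the element $(h_0(c''),[u])$ of the pad of this gap, where $u$ is the label of the path from $c$ to $c''$. This is a match of $C$.

(3) Projection to the first coordinate is a homomorphism from the completion to $\mathcal I$, and it sends $(d,1)$ to $d$. A match of $C$ in the completion would give one at $d$.

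(4) Let $h$ be a match of $C$ in the completion that satisfies $C$.

*Claim: If $h(c)=(e,w)$ lies in $\mathcal I_W$, then $\rho(c)=w$.*

This holds for the root. For another node $c$, let $c'$ be the nearest proper ancestor that is mapped into $\mathcal I_W$, and assume the claim for $c'$. If $c'$ is the parent of $c$, the claim follows from the definition of the edges of $\mathcal I_W$.

Otherwise the nodes strictly between $c'$ and $c$ are mapped into a single pad. This pad is attached to only one element of $\mathcal I_W$, so $h(c)=h(c')$. Give that element the group coordinate $1\in\Gamma_q$. Then every step along a role $S'$ that enters, stays in or leaves the pad multiplies the coordinate by $[S']$. So the label $u$ of the path from $c'$ to $c$ satisfies $[u]=1$. Since $q$ is good, $u=1$ and $\rho(c)=\rho(c')$. This proves the claim.

The map $h$ is not a match in the other completion, so it uses the pad of some gap $(e,w,S)$ with $wS=\pi$. Take a node $c$ that is mapped into this pad while its parent is not. The parent is mapped to $(e,w)$, and the edge to $c$ carries $S$. By the claim, $\rho(c)=wS=\pi$. ∎

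**Proof of Theorem 4.5.** The learner first proposes $\bot$. If this fails, it obtains a positive example $(\mathcal K_0,d_0)$. In that case $C$ does not contain $\bot$.

*Constructing $\mathcal K$.* For each role $S$ satisfiable w.r.t. $\mathcal O$, take an element $u_S$ and let $\tau_S$ be the set of basic concepts implied by $\exists S.\top$ under $\mathcal O$. Give $u_S$ the concept names in $\tau_S$. Put an $R$-edge from $u_S$ to $u_{S'}$ if $\exists R.\top\in\tau_S$ and $\exists R^-.\top\in\tau_{S'}$. If $\exists S''.\top\in\tau_S$, then the inverse of $S''$ is satisfiable and its element is an $S''$-neighbour of $u_S$. So $u_S$ has type $\tau_S$, and this type satisfies the inclusions of $\mathcal O$. Let $\mathcal K$ be the disjoint union of these elements with $\mathcal K_0$. This takes polynomial time, as reasoning in DL-Lite does.

*Simulating the oracle.* Let $\mathcal A$ be an ABox consistent with $\mathcal O$. We use its standard universal model $\mathcal U$ [Kontchakov et al., 2010], which has the following properties.

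- It is a model of $\mathcal O$ and $\mathcal A$. For $D\in\mathcal L(\exists,-,\sqcap,\top)$, an individual $a$ satisfies $D$ in $\mathcal U$ iff $\mathcal O,\mathcal A\models D(a)$.
- It consists of the individuals of $\mathcal A$ with a tree attached to each. The elements of the tree at $b$ have the form $bS_1\cdots S_r$ for reduced words $S_1\cdots S_r$, and each is an $S_r$-neighbour of its parent.
- The concept names and neighbours of a given element can be computed in polynomial time.

Point $\mathcal U$ at an individual $a$, and consider an element $(bv,w)$ of $\mathcal U_W$. On a path to it from $(a,1)$, the last pair whose first coordinate is an individual has the form $(b,w')$, and $w=w'v$ in $\mathbb F$. So the element is determined by $b$, $w'$ and $w$. Hence $\mathcal U_W$ has at most $|W|^2$ elements per individual and can be constructed in polynomial time.

By Lemma 4.4(1) and (2), one membership query on the generous completion decides whether $\mathcal O,\mathcal A\models C_W(a)$. For an inconsistent ABox the answer is "yes", and no query is needed.

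*The learner.* Start with $W=\{1\}$. In round $i$, let $q$ be the $i$-th prime and proceed as follows.

1. Run the algorithm of Theorem 4.2 for $C_W$, with the simulated oracle and with $(\mathcal K_0,d_0)$, read as an ABox, as the seed. It returns a concept $H$ equivalent to $C_W$ relative to $\mathcal O$.
2. Propose $H$, and stop if it is accepted. Since $\models C\sqsubseteq C_W$, a counterexample $(\mathcal I,d)$ satisfies $C_W$ and falsifies $C$.
3. By Lemma 4.4(2) and (3), the generous completion of $(\mathcal I,d)$ is positive and the faithful one is negative. Pass from the first to the second by changing the fillings at one exit at a time, asking a membership query after each change. Add to $W$ the exit at which the answer first changes.

The set $W$ remains a window. By Lemma 4.4(4), every unsuccessful round with a good prime adds a new address of a node of $C$ to $W$. There are at most $|C|$ such rounds. By Lemma 4.3, there are $O(|C|^3|\Sigma|)$ rounds with other primes. So the learner stops after polynomially many rounds.

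In round $i$ the window has $i$ elements and at most $2i|\Sigma|$ exits, and $q$ is polynomial in $i$. Hence all completions have polynomial size, and each round takes polynomial time. ∎

## C Proofs of Main Theorems

**Proof of Theorem 1.1.** A learner for a language also learns the targets of each sublanguage. So item 1 follows from Theorem 3.1, from Theorem 4.5 with the empty ontology, and from Theorem 2.1(1).

For item 2, suppose that $\mathbf O$ is contained in neither of the two sets. If $\mathbf O$ contains $\sqcup$ or $\neg$, then $\mathcal L(\mathbf O)$ includes $\mathcal L(\exists,\sqcap,\sqcup)$ or $\mathcal L(\exists,\sqcap,\neg)$. Otherwise $\mathbf O$ contains $-$, because it is not contained in the first set. It also contains $\forall$ or $\geq$, because it is not contained in the second. Then $\mathcal L(\mathbf O)$ includes $\mathcal L(\forall,\exists,-,\sqcap)$ or $\mathcal L(\exists,\geq,-,\sqcap)$.

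In every case $\mathcal L(\mathbf O)$ is formula-hard over a fixed signature, by Theorem 3.5. This is the statement for PAC learning, and Theorem 2.1(1) gives the one for exact learning. ∎

**Proof of Theorem 1.2.** Item 1 follows from Theorems 4.1, 4.5 and 2.1(1). Item 2 follows from Theorem 1.1, since the empty ontology is a DL-Lite ontology. ∎
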